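# On the Recovery of Spectral Measures of Fréchet Processes: Dimension-Free Minimax Rates and the Ratio Tail Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the spectral measure $H$ of a 1-Fréchet process from $n$ independent copies. The paths may be bounded functions on a countable set or continuous functions on a compact metric space. One explicit estimator, with no tuning parameter, recovers the integral of each 1-Lipschitz functional with mean error at most $C/\sqrt n$. The constant is absolute, and nothing is assumed about $H$ or the dimension. For rougher functionals the rate is governed by the *ratio tail index*. If the ratio of the supremum to the infimum has tail $O(t^{-\beta})$, the rate for $\gamma$-Hölder functionals is $n^{-\min\{1/2,(\beta+\gamma-1)/\beta\}}$, times $\sqrt{\log n}$ when $\beta+2\gamma=2$. This is minimax for the hardest functional, already for bivariate vectors, except that at $(\beta,\gamma)=(1,1/2)$ our lower bound needs an infinite index set. For $\beta>1$ we also obtain the worst-case minimax rate over Vapnik–Chervonenkis classes. Finally, for Lipschitz functionals and under a second-order condition of index at most one, maxima over blocks of suitable length attain the minimax rate of the complete data.

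**Keywords:** Max-stable process, spectral measure, ratio tail index, decompounding, block maxima, minimax rate

## 1 Introduction

A nonnegative process $X=\{X(t)\}_{t\in T}$ is *1-Fréchet* if every finite maximum $\bigvee_j a_jX(t_j)$, $a_j\ge0$, has a distribution function of the form $\exp(-c/x)$. Such processes are the limits of normalized pointwise maxima. When the paths are bounded,
$$X\overset d=\theta\bigvee_{i\ge1}\Gamma_i^{-1}W_i, \tag{1}$$
where $\theta>0$, the $\Gamma_i$ are the points of a unit rate Poisson process on $(0,\infty)$, and the $W_i$ are i.i.d. functions with supremum one, independent of the $\Gamma_i$. See de Haan (1984) and Giné et al. (1990). The terms in (1) are often called storms. The law $H$ of their profiles $W_i$ is the *spectral measure*. It describes the shape of a single extreme event, whereas an observation of $X$ shows only the upper envelope of many events.

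There are two established nonparametric approaches to $H$. The first estimates the finite-dimensional distribution functions of $X$, which can be done at rate $n^{-1/2}$ (Capéraà et al. 1997, Genest and Segers 2009, Gudendorf and Segers 2011). Passing from a $d$-variate distribution function to $H$, however, takes a mixed derivative of order $d$.

The second approach treats the $k$ largest observations as single storms. See Einmahl et al. (2001), de Haan and Lin (2003) and Clémençon et al. (2023). It applies to processes, but it is biased. Even for two independent Fréchet variables and a linear functional, its error is at least of order $n^{-1/3}$ for every $k$ (Example 1).

We show that $H$ can be recovered at the parametric rate in any dimension, finite or infinite. We construct a signed measure $\widehat H_n$ such that
$$\mathbb E\Big|\int\varphi\,d\widehat H_n-\int\varphi\,dH\Big|\le\frac C{\sqrt n} \tag{2}$$
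for every $H$ and every $\varphi$ that is 1-Lipschitz in the supremum norm, with an absolute constant $C$. The tail index is taken as known, and equal to one. The marginal scales are arbitrary and unknown. To our knowledge, no dimension-free bound of this kind was available.

For rougher functionals, such as indicators, the answer depends on ratios. Wang (2011) related the tail of the ratio of two jointly Fréchet variables to their spectral functions, and named its exponent the *ratio tail index*. He observed that this index does not measure the strength of dependence in the usual sense. We show that it measures how difficult the spectral measure is to recover. With ratio tail exponent $\beta$, all $\gamma$-Hölder functionals can be estimated at the parametric rate, uniformly in $T$, if and only if
$$\beta+2\gamma>2 .$$
We find the minimax rate in the remaining cases too, and $\widehat H_n$ attains it without knowing $\beta$ or $\gamma$ (Theorems 1 and 2).

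As an application, we consider maxima of finite blocks, which are only approximately Fréchet. Block maxima and threshold exceedances have long been compared (Bücher and Zhou 2021). For processes, taking maxima seems especially wasteful, because it merges different events. We prove that, for Lipschitz functionals, a second-order index at most one and a suitable block length, it costs only a constant factor (Theorem 3).

The estimator combines two known devices. One is the logarithmic series that Buchmann and Grübel (2003) used to decompound Poisson sums, applied here to maxima of functions. The other is the telescoping sum with inverse probability weights of McLeish (2011) and Rhee and Glynn (2015). The size of a storm plays the role of their random truncation level.

Section 2 fixes the setting and relates ratios to $H$. Section 3 contains the estimator and the minimax theorems, and Section 4 gives examples. Block maxima are treated in Section 5. The main error estimate is proved in Section 6, and Section 7 discusses the scope of the results.

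## 2 Preliminaries

Let $T$ have at least two points. The path space $E$ is one of the following:

- the bounded nonnegative functions on a finite or countable set $T$, with the product $\sigma$-field;
- the continuous nonnegative functions on a compact metric space $T$, with the Borel $\sigma$-field.

Write $\|x\|=\sup_T|x|$ and $S=\{w\in E:\|w\|=1\}$. Numbers are identified with constant functions, and $\mathbf 1$ is the constant function one. For a measure $\mu$ we write $\mu(f)=\int f\,d\mu$. A 1-Fréchet process will mean a process (1), where $H$ is a probability measure on $S$.

For $x\ne0$ and $t\ge1$, put
$$\rho(x)=\frac{\sup_Tx}{\inf_Tx}\in[1,\infty],\qquad h(t)=H(\rho>t).$$
We shall often use the following observation. If $x=\bigvee_ix_i$ and $x_j$ has the largest norm, then
$$\|x_j\|=\|x\|,\qquad \rho(x_j)\ge\rho(x). \tag{3}$$

The next result extends the bivariate tail formula of Wang (2011) to processes, up to constants.

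**Proposition 1.** *Let $X$ be as in (1). For $t\ge1$ we have $\mathbb P(\rho(X)>t)\ge h(t)/(et)$. If $H(1/\rho)>0$, then also*
$$\mathbb P(\rho(X)>t)\le\frac1{H(1/\rho)}\,\frac{h(t)}t .$$

*Proof.* Take $\theta=1$ and write $R_i=\Gamma_i^{-1}$. With probability $e^{-1}h(t)/t$, exactly one storm has $R_i>1$, and this storm has $R_i>t$ and $\rho(W_i)>t$. In that case $\|X\|=R_i$ and $X\le R_iW_i\vee1$. Hence $\rho(X)\ge\min(R_i,\rho(W_i))>t$.

Conversely, suppose $\rho(X)>t$. By (3), the largest storm has $\rho(W_i)>t$. It also has $R_i>t\inf_T\bigvee_{j\ne i}R_jW_j$. By the Mecke formula, the expected number of storms with these two properties is $h(t)\,t^{-1}\mathbb E[1/\inf_T X]$. Finally, $\inf_TX\ge\bigvee_iR_i/\rho(W_i)$, and the reciprocal of the right side is exponential with mean $1/H(1/\rho)$. ∎

For $\beta\ge1$ and $M\ge1$, define
$$\mathcal H(\beta,M)=\{H:\ h(t)\le Mt^{1-\beta}\text{ for all }t\ge1\}.$$
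The class $\mathcal H(1,M)$ contains every spectral measure. By Proposition 1, the bound $\mathbb P(\rho(X)>t)\le Mt^{-\beta}$ for $t\ge1$ implies $H\in\mathcal H(\beta,eM)$. For $\beta>1$ the converse holds after a change of constant, because $H(1/\rho)\ge\frac12(2M)^{-1/(\beta-1)}$ on $\mathcal H(\beta,M)$. Thus $\beta$ is the ratio tail index of the class.

For $0<\gamma\le1$, let $\mathcal F_\gamma$ consist of the measurable functions on $S$ satisfying
$$|\varphi(w)-\varphi(w')|\le\|w-w'\|^\gamma .$$
For $\mathcal F_0$ the right side is replaced by $1$, so $\mathcal F_0$ contains all indicators. The values of $\varphi$ may lie in any separable Hilbert space, with norm $|\cdot|$.

For finite signed measures $\mu,\mu'$ on $\{x\in E:x\ge1\}$, let $\mu*\mu'$ be the image of $\mu\otimes\mu'$ under $(x,y)\mapsto x\vee y$. With the total variation norm, these measures form a commutative Banach algebra with unit $\delta=\delta_{\mathbf 1}$. For $\mu$ of norm less than one, set
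$$\log(\delta+\mu)=\sum_{k\ge1}\frac{(-1)^{k-1}}k\mu^{*k}.$$

## 3 Spectral Measures of Fréchet Processes

Let $X_1,\dots,X_n$, $n\ge16$, be independent copies of a random element $X$ of $E$ whose norm has a continuous distribution. For the moment $X$ need not be Fréchet. Put $K=\lfloor n/4\rfloor$ and $L=\lfloor\log_2n\rfloor$, so that $L\le K$.

Let $U$ be the $(K+1)$-th largest of the norms $\|X_i\|$. Let $Y_1,\dots,Y_K$ be the functions $(X_i/U)\vee1$ for which $\|X_i\|>U$, in their original order. For $k\le L$, form the maxima of disjoint groups of size $k$:
$$Y_{k,j}=Y_{(j-1)k+1}\vee\dots\vee Y_{jk},\qquad 1\le j\le n_k:=\lfloor K/k\rfloor .$$
For a function $\varphi$ on $S$, define
$$\Delta_\ell\varphi(w)=\varphi(w\vee2^{-\ell})-\varphi(w\vee2^{1-\ell}),\qquad 
g_\varphi(x)=\sum_{\ell=1}^L2^\ell\,1_{\{\|x\|>2^\ell\}}\,\Delta_\ell\varphi\Big(\frac x{\|x\|}\Big).$$
The estimator is
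$$\widehat H_n(\varphi)=\varphi(\mathbf 1)+\frac1{\log(4/3)}\sum_{k=1}^L\frac{(-1)^{k-1}}{k\,3^k}\cdot\frac1{n_k}\sum_{j=1}^{n_k}g_\varphi(Y_{k,j}). \tag{4}$$
It is a finitely supported signed measure of total mass one, computed from $O(n\log n)$ pointwise maxima of pairs of functions. The sum over $k$ corrects for overlapping storms. The sum over $\ell$ reads the low parts of the profile from those storms that are large enough to show them.

The $\ell$-th term of $g_\varphi(x)$ depends only on $x\vee2^{-\ell}\|x\|$, and vanishes unless $2^{-\ell}\|x\|>1$. Therefore
$$g_\varphi(x)=g_\varphi(x\vee1). \tag{5}$$
Also, $\Delta_\ell\varphi(w)=0$ unless $\inf w<2^{1-\ell}$. So for $\varphi\in\mathcal F_\gamma$, the $\ell$-th term of $g_\varphi$ is bounded by $2^{(1-\gamma)\ell}1_{B_\ell}$, where
$$B_\ell=\{x:\ \|x\|>2^\ell,\ \rho(x)>2^{\ell-1}\}.$$

Call a level $u>0$ *central* if $p=\mathbb P(\|X\|>u)$ lies in $[1/5,1/3]$. For such $u$, let $P_u$ be the law of $(X/u)\vee1$ given $\|X\|>u$, and put
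$$q=\frac p{1-p}\in\Big[\frac14,\frac12\Big],\qquad\lambda=\log(1+q),\qquad\Lambda_u=\frac1\lambda\log(\delta+qP_u).$$
Note that $\lambda<q\le3p/2$.

**Proposition 2.** *Suppose that $P_u(B_\ell)\le2^{-\ell}\eta_\ell$ for all central $u$ and all $\ell\le L$. For $\gamma\in[0,1]$ and an integer $0\le J\le L$, set*
$$s_J^2=\sum_{\ell=1}^J2^{-\gamma\ell}\eta_\ell\sum_{j=1}^\ell2^{(1-\gamma)j},\qquad b_J=\sum_{\ell=J+1}^L2^{-\gamma\ell}\eta_\ell .$$
*Let $H$ be a probability measure on $S$, and let $d(\varphi)$ be the supremum of $|\varphi(\mathbf 1)+\Lambda_u(g_\varphi)-H(\varphi)|$ over central $u$. The following hold with an absolute constant $C$.*

*(i) For $\varphi\in\mathcal F_\gamma$,*
$$\mathbb E|\widehat H_n(\varphi)-H(\varphi)|\le d(\varphi)+C\Big(\frac{1+s_J}{\sqrt n}+b_J\Big).$$

*(ii) Let $\mathcal A$ be a countable class of measurable subsets of $S$, of Vapnik–Chervonenkis (VC) dimension at most $v$, where $v\ge1$. Then, with $\gamma=0$,*
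$$\mathbb E\sup_{A\in\mathcal A}|\widehat H_n(A)-H(A)|\le\sup_{A\in\mathcal A}d(1_A)+C\Big((1+s_J)\sqrt{\frac vn}+b_J\Big).$$

The proof is given in Section 6. For Fréchet processes, $\Lambda_u$ can be computed exactly.

**Corollary 1.** *Let $X$ be as in (1). For every central $u$, $\Lambda_u$ is the law of $RW\vee1$, where $W\sim H$ is independent of $R$ and $\mathbb P(R>r)=1/r$ for $r\ge1$. Proposition 2 applies with*
$$\eta_\ell=2h(2^{\ell-1}),\qquad d(\varphi)\le2^{-\gamma L}h(2^L)\quad(\varphi\in\mathcal F_\gamma).$$

*Proof.* Here $1-p=e^{-\theta/u}$, so $\lambda=\theta/u$. The number of storms with norm above $u$ is Poisson with mean $\lambda$. After division by $u$, they are independent copies of $RW$. The other storms do not affect $(X/u)\vee1$.

Let $\pi$ be the law of $RW\vee1$. Writing the law of $(X/u)\vee1$ in two ways gives
$$e^{-\lambda}(\delta+qP_u)=e^{-\lambda}\sum_{k\ge0}\frac{\lambda^k}{k!}\pi^{*k}.$$
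In the identity $\log(1+(e^z-1))=z$, the composed power series converges absolutely for $|z|<\log2$. Since $\lambda<\log 2$, we may substitute $z=\lambda\pi$. This gives $\Lambda_u=\pi$.

By (5) and the independence of $R$ and $W$,
$$\varphi(\mathbf 1)+\pi(g_\varphi)=\varphi(\mathbf 1)+\sum_{\ell=1}^LH(\Delta_\ell\varphi)=\int\varphi(w\vee2^{-L})\,H(dw). \tag{6}$$
The bound on $d(\varphi)$ follows, since $w\vee2^{-L}=w$ unless $\rho(w)>2^L$.

By (3), $(X/u)\vee1\in B_\ell$ only if some storm divided by $u$ lies in $B_\ell$. The expected number of such storms is $\lambda2^{-\ell}h(2^{\ell-1})$. Dividing by $p$ gives the stated $\eta_\ell$. ∎

For $x\ge2$, define
$$r_{\beta,\gamma}(x)=\begin{cases}x^{-1/2}&\text{if }\beta+2\gamma>2,\\ (x^{-1}\log x)^{1/2}&\text{if }\beta+2\gamma=2,\\ x^{-(\beta+\gamma-1)/\beta}&\text{if }\beta+2\gamma<2.\end{cases}$$

**Theorem 1.** *Let $X$ be as in (1), with arbitrary $\theta>0$, and let $n\ge16$.*

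*(i) Inequality (2) holds for every $H$ and every $\varphi\in\mathcal F_1$, with an absolute constant.*

*(ii) Let $\beta\ge1$ and $\gamma\in[0,1]$. If $H\in\mathcal H(\beta,M)$ and $\varphi\in\mathcal F_\gamma$, then*
$$\mathbb E|\widehat H_n(\varphi)-H(\varphi)|\le C_{\beta,\gamma,M}\;r_{\beta,\gamma}(n).$$

*(iii) Let $\beta>1$ and $H\in\mathcal H(\beta,M)$. If $\mathcal A$ is a countable class of measurable sets of VC dimension at most $v$, where $1\le v\le n/2$, then*
$$\mathbb E\sup_{A\in\mathcal A}|\widehat H_n(A)-H(A)|\le C_{\beta,M}\;r_{\beta,0}(n/v).$$

*None of the constants depends on $T$.*

*Proof.* For $\gamma=1$, take $J=L$. Then $b_J=0$, $s_J^2\le2\sum_\ell\ell2^{-\ell}=4$ and $d(\varphi)\le2/n$. This proves (i), and (ii) for $\gamma=1$.

For $\gamma<1$, take $J=\lfloor\beta^{-1}\log_2n\rfloor$. With constants depending on $\beta,\gamma,M$, Corollary 1 gives
$$s_J^2\le C\sum_{\ell=1}^J2^{(2-2\gamma-\beta)\ell},\qquad b_J+d(\varphi)\le C\,2^{-(\beta+\gamma-1)J}.$$
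The second bound sums a geometric series, except when $(\beta,\gamma)=(1,0)$. In that case $J=L$ and $b_J=0$, so it still holds.

Now $(\beta+\gamma-1)/\beta\ge1/2$ exactly when $\beta+2\gamma\ge2$. Evaluating the first sum in the three cases gives (ii). For (iii), use $\gamma=0$ and $J=\lfloor\beta^{-1}\log_2(n/v)\rfloor$ in Proposition 2(ii). ∎

These rates cannot be improved, even when $\theta=1$ is known. Below, the infima are over all estimators based on $X_1,\dots,X_n$.

**Theorem 2.** *Let $M\ge1$.*

*(i) Let $\beta\ge1$ and $\gamma\in[0,1]$. If $(\beta,\gamma)=(1,1/2)$, assume that $T$ is infinite. There is a real-valued $\varphi\in\mathcal F_\gamma$ such that, for all $n\ge2$,*
$$\inf_{\widetilde H}\sup_{H\in\mathcal H(\beta,M)}\mathbb E|\widetilde H-H(\varphi)|\ge c_{\beta,\gamma}\;r_{\beta,\gamma}(n).$$

*(ii) Let $\beta>1$ and let $v\ge1$ be an integer. There is a finite class $\mathcal A$ of VC dimension $v$ such that, for all $n\ge2v$,*
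$$\inf_{\widetilde H}\sup_{H\in\mathcal H(\beta,M)}\mathbb E\sup_{A\in\mathcal A}|\widetilde H(A)-H(A)|\ge c_\beta\;r_{\beta,0}(n/v).$$

*The constants are positive and do not depend on $T$.*

*Proof.* Set $v=1$ in (i) and $\gamma=0$ in (ii). Put $N=n/v$ and $J=\lceil\beta^{-1}\log_2N\rceil$. Define a set of levels by
$$I=\begin{cases}\{1\}&\text{if }\beta+2\gamma>2,\\ \{1,\dots,J\}&\text{if }\beta+2\gamma=2,\\ \{J\}&\text{if }\beta+2\gamma<2.\end{cases}$$
Let $a=1-2^{1-\beta}$ if $\beta>1$, and $a=1$ if $\beta=1$. With $c=2^{-\beta/2}/4$, define for $\ell\in I$
$$a_\ell=a\,2^{(1-\beta)\ell},\qquad \varepsilon_\ell=\frac{c\,2^{(1-\gamma)\ell}}{s\sqrt N},\qquad\text{where } s^2=\sum_{\ell\in I}2^{(2-2\gamma-\beta)\ell}.$$
Then $\varepsilon_\ell\le c\,2^{\beta\ell/2}/\sqrt N\le1/4$. Moreover,
$$N\sum_{\ell\in I}a_\ell2^{-\ell}\varepsilon_\ell^2=ac^2,\qquad D:=\sum_{\ell\in I}a_\ell\varepsilon_\ell2^{-\gamma\ell}=\frac{acs}{\sqrt N}\ge c'\,r_{\beta,\gamma}(N), \tag{7}$$
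where $c'>0$ depends only on $\beta$ and $\gamma$.

*The hypotheses.* Fix $\sigma\in\{-1,1\}^v$. Let $\chi_{i\ell}$, for $i\le v$ and $\ell\in I$, be independent random signs with means $\sigma_i\varepsilon_\ell$. Let $\zeta$ be an independent random set of "active" pairs $(i,\ell)$. Its law will not depend on $\sigma$, and each pair will be active with probability $a_\ell/v$. We define a profile $W$ from $\zeta$ and the active signs, and put
$$H_\sigma=\tfrac12\delta_{\mathbf 1}+\tfrac12\,\mathrm{Law}(W).$$

Suppose first that $(\beta,\gamma)\ne(1,1/2)$. Then $\sum_{\ell\in I,\,\ell\ge j}a_\ell\le2^{(1-\beta)j}\le 1$ for all $j\ge1$. We can therefore let $\zeta$ contain at most one pair. Fix $w_0\in S$ with $\inf w_0=0$. For all $i\le v$ and $\ell\ge1$, fix distinct numbers
$$y^-_{i\ell}\in2^{-\ell}(1,5/4),\qquad y^+_{i\ell}\in2^{-\ell}(7/4,2).$$
Let $W=\mathbf 1$ if $\zeta$ is empty. If $\zeta=\{(i,\ell)\}$, let $W=w_0\vee y^\pm_{i\ell}$ according to the sign $\chi_{i\ell}$. A profile of level $\ell$ has $\rho<2^\ell$. Hence $h(t)\le\sum_{\ell\in I,\,2^\ell>t}a_\ell\le t^{1-\beta}$, and $H_\sigma\in\mathcal H(\beta,1)$.

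If $(\beta,\gamma)=(1,1/2)$, then $v=1$ and $a_\ell=1$, so all pairs are active. As $T$ is infinite, there are $e_0,e_1,\ldots\in S$ with disjoint supports, and points $t_\ell$ with $e_\ell(t_\ell)=1$. Put
$$W=e_0\vee\bigvee_{\ell\in I:\ \chi_{1\ell}=1}2^{-\ell}e_\ell .$$
There is no constraint on $H_\sigma$ to check, since $\beta=1$.

In both constructions, $W\vee2^{1-\ell}$ depends only on $\zeta$ and on the active signs of levels less than $\ell$.

*The information in the sample.* Under $H_\sigma$ we can write $X=Z\vee\bigvee_jR_jW_j$. Here $Z$ is a scalar with $\mathbb P(Z\le z)=e^{-1/(2z)}$, so $\mathbb E Z^{-1}=2$. The $R_j$ form an independent Poisson process of intensity $dr/(2r^2)$, and the $W_j$ are independent copies of $W$.

Reveal $Z$ and all the pairs $(R_j,\zeta_j)$. Their joint law does not depend on $\sigma$. In addition, reveal an active sign of level $\ell$ in storm $j$ whenever $R_j2^{1-\ell}>Z$. By the property just noted, these data determine every $R_jW_j\vee Z$, and hence $X$.

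The expected number of revealed signs of type $(i,\ell)$ is $2^{1-\ell}a_\ell/v$. The Kullback–Leibler divergence between signs with means $\varepsilon$ and $-\varepsilon$ is at most $3\varepsilon^2$ for $\varepsilon\le1/2$. If $\sigma$ and $\sigma'$ differ in one coordinate, the divergence between the laws of the sample is therefore at most
$$6N\sum_{\ell\in I}a_\ell2^{-\ell}\varepsilon_\ell^2=6ac^2\le\tfrac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

*Conclusion of (i).* In the first construction, put $A_i=\{w_0\vee y^+_{i\ell}:\ell\ge1\}$. Take $\varphi=1_{A_1}$ if $\gamma=0$, and $\varphi(w)=(\inf w)^\gamma$ if $\gamma>0$. In the second construction, take
$$\varphi(w)=\frac17\sum_{\ell\ge1}2^{\ell/2}\min\{w(t_\ell),2^{-\ell}\}.$$
This lies in $\mathcal F_{1/2}$, because $\sum_\ell2^{\ell/2}\min(x,2^{-\ell})\le7\sqrt x$.

In every case $H_{+1}(\varphi)-H_{-1}(\varphi)\ge c_\gamma D$ with $c_\gamma>0$. Since the total variation distance is at most $1/2$, any estimator has mean error at least $c_\gamma D/4$ under one of the two hypotheses. Now use (7).

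*Conclusion of (ii).* Let $\mathcal A$ consist of all unions of the disjoint sets $A_1,\dots,A_v$. Its VC dimension is $v$. Raising $\sigma_i$ from $-1$ to $1$ increases $H_\sigma(A_i)$ by $D/(2v)$. Hence
$$\sup_{A\in\mathcal A}|H_\sigma(A)-H_{\sigma'}(A)|\ge\frac D{4v}\,\#\{i:\sigma_i\ne\sigma_i'\}.$$
Given an estimator, let $H_{\widehat\sigma}$ be a nearest hypothesis in this distance. By the triangle inequality, the error of the estimator is at least $D/(8v)$ times the number of wrong coordinates of $\widehat\sigma$. For uniformly distributed $\sigma$, each coordinate is wrong with probability at least $1/4$. This is Assouad's argument; see Tsybakov (2009). The risk is thus at least $D/32$. ∎

**Remark 1.** If $X$ is $\alpha$-Fréchet with known $\alpha\ge1$, apply (4) to $X^\alpha$. A Lipschitz functional of the profile of $X$ is a $(1/\alpha)$-Hölder functional of the profile of $X^\alpha$. With no assumption on the dependence, it is therefore estimated at rate $n^{-1/2}$ if $\alpha<2$, and $n^{-1/\alpha}$ if $\alpha>2$. The proof of Theorem 2 shows that both rates are optimal for the mean infimum of the profile.

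## 4 Examples

We begin with the comparison announced in the introduction.

**Example 1 (Thresholding).** Let $X$ consist of two independent standard 1-Fréchet variables, and let $\varphi(w)=w(1)$. Then $H(\varphi)=1/2$. Consider the average of $\varphi(X_i/\|X_i\|)$ over the $k$ observations of largest norm, with $k$ deterministic.

Put $z_i=1/\rho(X_i)$, and let $\bar z$ be the average of the $z_i$ over these observations. The error is
$$\frac{\bar z}2+\frac1{2k}\sum_i\sigma_i(1-z_i),$$
where the $\sigma_i$ are independent symmetric signs, independent of the norms and of the $z_i$. By Jensen's and Khintchine's inequalities, its conditional mean absolute value is at least $\max\{\bar z/2,(1-\bar z)/\sqrt{8k}\}$.

Given $\|X\|=r$, the variable $z$ has the law of $1/(1+r\Gamma_1)$. Its conditional mean is at least $1/(1+r)\ge\mathbb P(\|X\|>r)/3$. The means of the uniform order statistics now give $\mathbb E\bar z\ge k/(6n)$.

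The mean error is therefore at least a constant times $k/n+k^{-1/2}\ge n^{-1/3}$, whatever $k$ is. The estimator (4) has mean error $O(n^{-1/2})$.

**Example 2 (The logistic and mixed models).** Wang (2011) showed that the bivariate logistic model with parameter $\alpha\in(1,\infty)$ has ratio tail of order $t^{-\alpha}$. By Theorem 1, the spectral mass of every measurable set is estimated at rate $n^{-1/2}$ if $\alpha>2$, and at rate $n^{-(1-1/\alpha)}$ if $\alpha<2$. The mixed model with parameter one has ratio tail of order $t^{-2}$, and falls in the borderline case.

**Example 3 (Brown–Resnick processes).** Let $G$ be a centered continuous Gaussian process on a compact $T$, and put $V=\exp(G-\frac12\operatorname{Var}G)$. Take
$$H(A)=\mathbb E\big[\|V\|;\ V/\|V\|\in A\big]\big/\mathbb E\|V\| .$$
By Fernique's theorem, $\rho$ has moments of all orders under $H$. Hence (4) has uniform error $O(\sqrt{v/n})$ over any countable class of VC dimension $v$. The estimator makes no use of the Gaussian structure.

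**Example 4 (The upper part of a storm).** Let $H$ be arbitrary, and let $\epsilon=2^{-j}$ with $1\le j\le L$. The process $X\vee\epsilon\|X\|$ is 1-Fréchet with profiles $W\vee\epsilon$, whose ratios are at most $1/\epsilon$. Apply Corollary 1 to this process with $J=j$. The law of $W\vee\epsilon$ is then estimated with uniform mean error at most
$$C\sqrt{v/(n\epsilon)}$$
over any countable class of VC dimension at most $v$, with $C$ absolute. For instance, the distribution function of the area on which a storm exceeds half its peak can be estimated uniformly at rate $n^{-1/2}$, for every $H$.

**Example 5 (Covariances and areal totals).** Let $\mu$ be a probability measure on $T$. The map $w\mapsto w\otimes w$ is 2-Lipschitz into the Hilbert–Schmidt operators on $L^2(\mu)$. Its $H$-integral is a second moment operator of the kind used in principal component analysis of extremes (Drees and Sabourin 2021). By Theorem 1(i), it is estimated with mean Hilbert–Schmidt error at most $C/\sqrt n$, for every $H$.

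For $0<\kappa\le1$, let $\varphi(w)=(\int w^\kappa d\mu)^{1/\kappa}$. Up to the factor $\theta$, $H(\varphi)$ is the areal coefficient of Coles and Tawn (1996). Since $\kappa\varphi\in\mathcal F_\kappa$, it is estimated at the parametric rate whenever $\beta+2\kappa>2$.

## 5 Block Maxima

Let $\xi$ be a random element of $E$ whose norm has a continuous distribution. Suppose that, for some probability measure $H$ on $S$ and some $B>0$ and $\tau\in(0,1]$,
$$\Big|\,s\,\mathbb E\big[f(\xi/\|\xi\|);\ \|\xi\|>s\big]-H(f)\Big|\le Bs^{-\tau} \tag{8}$$
for all $s\ge1$ and all measurable 1-Lipschitz $f:S\to[-1,1]$. This is a second-order form of regular variation with spectral measure $H$. The normalization of the scale is immaterial, since (4) is scale invariant.

Divide $nm$ independent copies of $\xi$ into $n$ blocks of length $m$. Let $X_1,\dots,X_n$ be the pointwise maxima of the blocks.

**Theorem 3.** *Assume (8). Let $n\ge16$ and $m\ge s_0:=\max\{1,(2B)^{1/\tau}\}$. For every real-valued $\varphi\in\mathcal F_1$, the estimator (4) based on the block maxima satisfies*
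$$\mathbb E|\widehat H_n(\varphi)-H(\varphi)|\le C_{B,\tau}\,(n^{-1/2}+m^{-\tau}).$$
*For $\varphi(w)=\inf w$, every estimator based on all $nm$ copies of $\xi$ has mean error at least $c_B\min(n^{-1/2},m^{-\tau})$ under some law satisfying (8), where $c_B>0$. In particular, if $n\asymp m^{2\tau}$, the block maxima attain the complete-data minimax rate $(nm)^{-\tau/(2\tau+1)}$, with constants independent of $T$.*

*Proof.* Let $u$ be central, and put
$$a=\mathbb P(\|\xi\|>u)=1-e^{-\lambda/m}\le\lambda/m<1/(2m).$$
Taking $f=1$ in (8) gives $s\,\mathbb P(\|\xi\|>s)\in[1/2,3/2]$ for $s\ge s_0$. As $m\ge s_0$, it follows that $u>m$. Thus $ua\in[1/2,3/2]$ and $|ua-1|\le Bm^{-\tau}$.

Let $\pi$ be the law of $(\xi/u)\vee1$ given $\|\xi\|>u$. Then $\pi(\|x\|>2^\ell)\le3\cdot2^{-\ell}$. Consequently
$$P_u(B_\ell)\le\frac{3ma}p\,2^{-\ell}\le5\cdot2^{-\ell},\qquad \pi^{*k}(|g_\varphi|)\le\sum_\ell3k\,2^{-\ell}\le3k .$$
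We apply Proposition 2 with $\gamma=1$, $\eta_\ell=5$ and $J=L$. It remains to bound $d(\varphi)$.

Put $z=a/(1-a)=e^{\lambda/m}-1\le1/2$. Independence within a block gives $\delta+qP_u=(\delta+z\pi)^{*m}$. Since $(1+z)^m=1+q<2$, the composed series converges absolutely, and
$$\Lambda_u=\frac m\lambda\log(\delta+z\pi).$$
Using $z=\lambda/m+O(m^{-2})$ and $\pi^{*k}(|g_\varphi|)\le3k$, we obtain $\Lambda_u(g_\varphi)=\pi(g_\varphi)+O(1/m)$.

By (5),
$$\pi(g_\varphi)=\frac1{ua}\sum_{\ell=1}^L2^\ell u\;\mathbb E\big[\Delta_\ell\varphi(\xi/\|\xi\|);\ \|\xi\|>2^\ell u\big].$$
Each $\Delta_\ell\varphi$ is 2-Lipschitz and bounded by one. By (8), the $\ell$-th summand is within $2B(2^\ell m)^{-\tau}$ of $H(\Delta_\ell\varphi)$. These errors are summable in $\ell$, and the main terms telescope as in (6). Hence $d(\varphi)\le C_{B,\tau}m^{-\tau}+2/n$, which proves the upper bound.

For the lower bound, fix $w_0\in S$ with $\inf w_0=0$, and put $\varepsilon=\min(Bm^{-\tau},n^{-1/2}/3)$. Let $\xi=RW$, where $R$ is as in Corollary 1, $W\in\{\mathbf 1,w_0\}$, and
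$$\mathbb P(W=\mathbf 1\mid R)=\tfrac12\pm\varepsilon1_{\{R>m\}}.$$
Both laws satisfy (8), with $H_\pm=(\frac12\pm\varepsilon)\delta_{\mathbf 1}+(\frac12\mp\varepsilon)\delta_{w_0}$. Indeed, the left side of (8) vanishes for $s\ge m$ and is at most $\varepsilon$ for $s<m$.

The values $H_\pm(\varphi)$ differ by $2\varepsilon$. The Kullback–Leibler divergence between the laws of the complete sample is at most $nm\cdot m^{-1}\cdot3\varepsilon^2\le1/3$. The two-point argument used for Theorem 2 gives a mean error of at least $\varepsilon/2$. ∎

## 6 Proof of Proposition 2

All constants in this section are absolute. Let $p,q,\lambda$ now denote the values at the random level $u=U$.

*The threshold.* The variable $p$ is distributed as the $(K+1)$-th smallest of $n$ independent uniform variables. Its first two moments and Hoeffding's inequality give
$$\mathbb E|p-1/4|\le Cn^{-1/2},\qquad\mathbb P(U\text{ is not central})\le Ce^{-cn}. \tag{9}$$
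Since $|g_\varphi|\le2^{L+1}\le2n$, we always have $|\widehat H_n(\varphi)-H(\varphi)|\le Cn$. Non-central thresholds therefore contribute at most $Cne^{-cn}\le C'n^{-1/2}$ to either risk.

From now on we condition on $U=u$, with $u$ central. As $\|X\|$ has a continuous distribution, $Y_1,\dots,Y_K$ are then i.i.d. with law $P_u$. For fixed $k$, the $Y_{k,j}$ are i.i.d. with law $P_u^{*k}$. Let $\mathbb P_k$ be their empirical measure. Their number satisfies $n_k\ge K/(2k)\ge n/(10k)$.

*Envelopes.* Write $g_\varphi=g'+g''$, where $g'$ contains the terms with $\ell\le J$. Then $|g'|\le G'$ and $|g''|\le G''$, with
$$G'=\sum_{\ell\le J}2^{(1-\gamma)\ell}1_{B_\ell},\qquad G''=\sum_{J<\ell\le L}2^{(1-\gamma)\ell}1_{B_\ell}.$$
By (3), a maximum of $k$ functions belongs to $B_\ell$ only if one of them does. Hence $P_u^{*k}(B_\ell)\le k2^{-\ell}\eta_\ell$. This bound involves neither the size nor the geometry of $T$. Since
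$$(G')^2\le2\sum_{j\le\ell\le J}2^{(1-\gamma)(j+\ell)}1_{B_\ell},$$
we obtain
$$P_u^{*k}\big((G')^2\big)\le2ks_J^2,\qquad P_u^{*k}(G'')\le kb_J. \tag{10}$$

*Decomposition of the error.* Put
$$c_k=\frac{3^{-k}}{\log(4/3)}1_{\{k\le L\}},\qquad c_k(u)=\frac{q^k}\lambda .$$
By the definitions of $\widehat H_n$ and $\Lambda_u$,
$$\begin{aligned}\widehat H_n(\varphi)-\varphi(\mathbf 1)-\Lambda_u(g_\varphi)&=\sum_{k\le L}\frac{(-1)^{k-1}c_k}k(\mathbb P_k-P_u^{*k})(g_\varphi)\\&\quad+\sum_{k\ge1}\frac{(-1)^{k-1}(c_k-c_k(u))}kP_u^{*k}(g_\varphi).\end{aligned} \tag{11}$$

Consider the second sum. On $[1/4,1/2]$, the derivative of $q\mapsto q^k/\log(1+q)$ is bounded by $Ck2^{-k}$. Also $|q-1/3|\le C|p-1/4|$ and $3^{-L}\le2/n$. It follows that
$$\sum_{k\ge1}|c_k-c_k(u)|\le C\big(|p-1/4|+1/n\big).$$
By (10), $|P_u^{*k}(g_\varphi)|\le2k(s_J+b_J)$. So the second sum in (11) is bounded by
$$C(s_J+b_J)\big(|p-1/4|+1/n\big),$$
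uniformly in $\varphi\in\mathcal F_\gamma$. By (9), its contribution to either risk is at most $C(s_J+b_J)/\sqrt n$.

*Proof of (i).* Use the variance of an average for $g'$, and the first moment for $g''$. By (10),
$$\mathbb E\big|(\mathbb P_k-P_u^{*k})(g_\varphi)\big|\le\sqrt{\frac{2ks_J^2}{n_k}}+2kb_J\le Ck\Big(\frac{s_J}{\sqrt n}+b_J\Big). \tag{12}$$
This is valid for Hilbert-valued $\varphi$ as well. Since $\sum_kc_k\le C$, the first sum in (11) has mean norm at most $C(s_J/\sqrt n+b_J)$. Adding $d(\varphi)$ proves (i).

*Proof of (ii).* We use two standard facts (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1).

- For any probability measure $Q$ and $0<\epsilon<1$, the indicators of a class of VC dimension at most $v$ can be covered by $(C/\epsilon)^{Cv}$ balls of $L^2(Q)$-radius $\epsilon$, centered in the class.
- Suppose a countable class of functions with envelope $F$ can be covered by $(C/\epsilon)^{Cv}$ balls of $L^2(Q)$-radius $\epsilon\,Q(F^2)^{1/2}$, for all $0<\epsilon<1$ and all finitely supported $Q$ with $Q(F^2)>0$. Then the empirical measure of $N$ independent draws from $P$ has mean uniform error at most $C\sqrt{vP(F^2)/N}$ over the class.

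Let $g_A'$ be the function $g'$ for $\varphi=1_A$. With $w=x/\|x\|$, define a positive measure on $S$ by
$$\mu_x=\sum_{\ell\le J}2^\ell1_{B_\ell}(x)\big(\delta_{w\vee2^{-\ell}}+\delta_{w\vee2^{1-\ell}}\big).$$
Its total mass $F(x)=2G'(x)$ is an envelope for the $g_A'$. Moreover,
$$|g_A'(x)-g_{A'}'(x)|^2\le\mu_x(A\triangle A')^2\le F(x)\,\mu_x(A\triangle A').$$
Given $Q$, let $\widetilde Q=\int F(x)\mu_x\,Q(dx)/Q(F^2)$, which is a probability measure on $S$. Then
$$Q\big(|g_A'-g_{A'}'|^2\big)\le Q(F^2)\,\widetilde Q(A\triangle A').$$
The first fact, applied to $\widetilde Q$, verifies the hypothesis of the second. Together with (10), this gives
$$\mathbb E\sup_{A\in\mathcal A}\big|(\mathbb P_k-P_u^{*k})(g_{1_A})\big|\le Ck\Big(s_J\sqrt{\frac vn}+b_J\Big).$$
Use this in place of (12). All the other bounds were uniform in $\varphi$, so (ii) follows. ∎

## 7 Discussion

*The role of the ratio tail.* The part of a storm lying a factor $t$ below its peak can be seen only when the storm is about $t$ times larger than the background. The frequency of such observations is of order $h(t)/t$. By Proposition 1, this is the order of the ratio tail when $H(1/\rho)>0$. With ratio tail index $\beta$, a sample of size $n$ therefore reveals the profiles down to relative height about $n^{-1/\beta}$. The remainder has mass of order $n^{-(\beta-1)/\beta}$, and a $\gamma$-Hölder functional varies by at most $n^{-\gamma/\beta}$ over the unseen part. The product is the slow rate in Theorems 1 and 2.

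*Particular functionals.* Theorem 2 concerns the hardest functional, or the hardest class of sets, of a given type. Others can be easier. For example, in the bivariate case the law of the ratio gives direct access to the distribution function of $H$ (Capéraà et al. 1997, Wang 2011). The sets in our lower bound are not intervals, as they oscillate at infinitely many scales. We have not determined whether the logarithm at $(\beta,\gamma)=(1,1/2)$ is needed for a fixed finite $T$.

*Marginal transformations.* Our results concern processes observed on a scale on which the tail index is common and known. They do not cover a preliminary rank transformation of each margin. The error of that transformation depends on the size of $T$, and it matters most for discontinuous functionals.

**Question 1.** Suppose that each $X(t)$ is observed only through an unknown increasing transformation. Under what conditions on $T$ and $H$ can every Lipschitz functional of the spectral measure, for standardized margins, still be estimated at rate $n^{-1/2}$?
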